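# THE VALUE OF COMMON RANDOMNESS IN LOSSY COMPRESSION WITH DISTRIBUTION SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a lossy code must reproduce the source distribution, common randomness can at best halve the mean squared error. We ask what becomes of this 3 dB rule when the reconstruction must follow a different distribution, as in entropy constrained optimal transport. In the one-shot setting the rule fails: the largest gain of common randomness over time sharing is exactly a factor of 3 (4.77 dB), and it is approached on the real line. Block coding restores most of the rule. The asymptotic gain is below 2.222 (3.47 dB) for every source and target, and the sharp constant is 2 when an isometry exchanges the two. These bounds rest on a positive semidefinite completion of couplings that does not increase average mutual information. For general metric distortions, the sharp asymptotic constant remains 3. We also show that common randomness at rate $R/\epsilon^2$ brings a rate-$R$ code within a factor $1+O(\epsilon)$ of the best squared error, in any dimension, and that this order is optimal.

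## 1 INTRODUCTION

A seed shared by the encoder and decoder can reduce distortion when the distribution of the reconstruction is prescribed (Saldi et al., 2015; Theis & Agustsson, 2021; Wagner, 2022). If that distribution equals the source distribution, the benefit is limited for a simple reason. A decoder without the seed can sample from the posterior of the source. This gives the correct distribution at twice the minimum mean squared error (Blau & Michaeli, 2019; Yan et al., 2021).

Liu et al. (2022) introduced a model in which the source and target distributions differ, motivated by joint compression and restoration. They showed that common randomness strictly helps for binary and Gaussian sources, and they measured gains in denoising and super-resolution. It is natural to ask how large the gain can be. Posterior sampling now returns the wrong distribution. Correcting it by optimal transport and applying the triangle inequality bounds the gain by a factor of 5, and we know of no better bound in the literature. We obtain the following results.

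- We determine the one-shot constant. Up to time sharing, removing common randomness multiplies the squared error by at most 3. The constant is sharp for scalar sources. In high dimension it remains sharp even if the system without common randomness receives any fixed number of extra bits.

- We show that the asymptotic constant is strictly smaller. It is exactly 2 when the two mutual information constraints of the problem are averaged, and hence for pairs exchanged by an isometry. For arbitrary pairs we place it between 2 and $1+\frac43\ln\frac52<2.222$. We do not determine its exact value in that interval.

- We find the worst-case order of the loss caused by limiting the rate of common randomness. We also show that for general metrics, block coding does not lower the constant 3.

## 2 THEORETICAL FORMULATION

Let $p_X$ and $p_Y$ be distributions on $\mathbb R^n$ with finite second moments. Except in Theorem 6, the distortion is $\|x-y\|^2$. This includes Hamming distance over any finite alphabet, by one-hot encoding and scaling. We write $\log$ for the base 2 logarithm and omit the arguments $p_X,p_Y$ when they are fixed. All proofs are in Appendix A.

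### 2.1 THE ONE-SHOT SETTING

A *plan* is a Markov chain $X\leftrightarrow Z\leftrightarrow Y$ with $X\sim p_X$ and $Y\sim p_Y$. Its distortion is $\mathbb E\|X-Y\|^2$.

**Definition 1** (Liu et al., 2022). $D_{\rm ncr}(p_X,p_Y,R)$ is the infimum of the distortion over plans with $H(Z)\le R$. $D_{\rm cr}(p_X,p_Y,R)$ is the infimum of $\mathbb E\|X-Y\|^2$ over distributions $p_Up_Xp_{Z|X,U}p_{Y|Z,U}$ with $Y\sim p_Y$ and $H(Z|U)\le R$.

The ratio of these two functions is unbounded even without distribution shift, because $D_{\rm ncr}$ need not be convex in $R$. For $p_X=p_Y=\mathcal B(1/2)$, Theorem 4 of Liu et al. (2022) gives $D_{\rm cr}=(1-R)/2$, while $D_{\rm ncr}$ has order $\sqrt{1-R}$ as $R\uparrow1$. Alternating between two codes on a fixed schedule removes this effect, so we allow it in the baseline.

**Definition 2** (Time Sharing). Let
$$D_{\rm ts}(R)\triangleq\inf\big\{\lambda D_{\rm ncr}(R_0)+(1-\lambda)D_{\rm ncr}(R_1):\ \lambda\in[0,1],\ \lambda R_0+(1-\lambda)R_1\le R\big\}.$$

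Each of the two codes must produce $p_Y$ on its own. A shared coin can select the code, so $D_{\rm cr}(R)\le D_{\rm ts}(R)$. The encoder can also toss the coin and transmit the result, so $D_{\rm ncr}(R+1)\le D_{\rm ts}(R)$. The 3 dB rule states that $D_{\rm ts}\le2D_{\rm cr}$ when $p_X=p_Y$.

**Theorem 1.** *For all $p_X$, $p_Y$ and $R\ge0$,*
$$D_{\rm ncr}(R+1)\le D_{\rm ts}(R)\le3D_{\rm cr}(R).\tag{1}$$

The proof converts any system with common randomness into one without it. We freeze the seed and keep the encoder. The new decoder draws a posterior sample $X'$ of the source. It then runs the entire original system on $X'$, both encoder and decoder, with a fresh private seed. The output has distribution $p_Y$ regardless of which seed was frozen.

Liu et al. (2022) observe that common randomness breaks the symmetry between source and target. Since $D_{\rm ts}$ is symmetric, Theorem 1 limits this asymmetry:
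$$D_{\rm cr}(p_Y,p_X,R)\le3D_{\rm cr}(p_X,p_Y,R).$$

### 2.2 EXTREMAL EXAMPLES

**Theorem 2.** *The factor 3 in (1) is the best possible for both $D_{\rm ts}(R)$ and $D_{\rm ncr}(R+1)$.*

*(a) Let $L$ be even. Let $p_X$ be uniform on $\{2,4,\dots,2L\}$, and let $p_Y$ be its convolution with the uniform distribution on $\{-1,1\}$. At $R=\log L-1+1/L$,*
$$D_{\rm cr}(R)=1,\qquad D_{\rm ts}(R)\ge3-3/L.$$

*(b) Let $n=2^k$. Let $p_X$ and $p_Y$ be uniform on the words in $\{0,1\}^n$ of even and odd weight, respectively. At $R=n-1-k$ we have $D_{\rm cr}(R)=1$, while for every nonnegative sequence $b_k=o(k)$,*
$$\liminf_{k\to\infty}D_{\rm ncr}(R+b_k)\ge3.$$

Example (a) shows where the third unit of distortion comes from. The rate allows the encoder to identify a pair of adjacent even integers. With one shared bit, the system alternates between the two possible pairings and outputs the midpoint, at cost 1. Without that bit, the decoder must spread its output over a pair of adjacent odd integers. Quantization costs 1 and dequantization costs 1. The two pairs have midpoints of opposite parity, so transport between them costs 1 as well. These are the three terms of the decomposition in Theorem 1 of Liu et al. (2022). The proof shows that stochastic encoders and unequal cells do essentially no better.

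## 3 ASYMPTOTIC RESULTS

### 3.1 COMPARISON UNDER BLOCK CODING

For long i.i.d. blocks, the limits of the functions in Definition 1 are (Saldi et al., 2015; Liu et al., 2022, Theorems 5 and 7)
$$D^{(\infty)}_{\rm cr}(R)=\inf\{\mathbb E\|X-Y\|^2:\ X\sim p_X,\ Y\sim p_Y,\ I(X;Y)\le R\},$$
$$D^{(\infty)}_{\rm ncr}(R)=\inf\{\mathbb E\|X-Y\|^2:\ \text{plans with } I(X;Z)\le R,\ I(Y;Z)\le R\}.$$
Both are convex, so time sharing adds nothing. We first average the two constraints in the second expression.

**Definition 3** (Averaged Bottleneck). $D^{(\infty)}_{\rm av}(R)$ is the infimum of the distortion over plans with $I(X;Z)+I(Y;Z)\le2R$.

This constraint arises when one link carries two streams, one from $p_X$ to $p_Y$ and the other from $p_Y$ to $p_X$. Running a plan and its reverse side by side requires total rate $I(X;Z)+I(Y;Z)$.

**Theorem 3.** *For all $p_X$, $p_Y$ and $R\ge0$,*
$$D^{(\infty)}_{\rm av}(R)\le2D^{(\infty)}_{\rm cr}(R).\tag{2}$$
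*If an isometry of $\mathbb R^n$ maps $p_X$ to $p_Y$ and $p_Y$ to $p_X$, then $D^{(\infty)}_{\rm ncr}(R)\le2D^{(\infty)}_{\rm cr}(R)$. The factor 2 is sharp in both statements.*

The isometry condition holds, for example, when $p_X$ is centrally symmetric and $p_Y$ is a translate of it. It also holds in Theorem 2(b), by flipping one coordinate. Thus the same pair can have a one-shot gain close to 3 and an asymptotic gain of at most 2 at every rate.

**Theorem 4.** *For all $p_X$, $p_Y$ and $R\ge0$,*
$$D^{(\infty)}_{\rm ncr}(R)\le\kappa D^{(\infty)}_{\rm cr}(R),\qquad\kappa\triangleq1+\tfrac43\ln\tfrac52<2.222.$$

### 3.2 ARCHITECTURAL PRINCIPLE

Let $\pi$ be the coupling attained with common randomness. The system in Theorem 1 crosses between the two domains three times: forward, back, and forward again. The system in Theorem 3 crosses once. It adds a single step within one domain, using either a self-coupling $P$ of the source before $\pi$ or a self-coupling $Q$ of the target after $\pi$. For finite alphabets, Lemma 2 shows that these can be chosen so that
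$$\begin{pmatrix}P&\pi\\ \pi^{\top}&Q\end{pmatrix}\succeq0,\qquad I(P)+I(Q)\le2I(\pi),\tag{3}$$
where $I(\cdot)$ is the mutual information of a coupling. The first condition controls the distortion and the second controls the rate.

The values $I(P)$ and $I(Q)$ may differ. Theorem 4 corrects the imbalance with a second architecture, whose representation is a list of conditionally independent samples from $\pi$. A geometrically distributed list length exchanges $I(X;Z)$ for $I(Y;Z)$ at a ratio that does not depend on $\pi$.

### 3.3 LIMITED COMMON RANDOMNESS AND GENERAL METRICS

With common randomness of rate $R_c$, the optimal distortion $D^{(\infty)}(R,R_c)$ is the infimum over plans with $I(X;Z)\le R$ and $I(Y;Z)\le R+R_c$ (Saldi et al., 2015; Xie et al., 2024, Theorem 1). Reaching $D^{(\infty)}_{\rm cr}$ exactly can require $R_c\gg R$ (Hamdi & Gündüz, 2026). The list architecture shows that a fixed multiple of $R$ suffices to come close.

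**Theorem 5.** *For all $p_X$, $p_Y$, $R\ge0$ and integers $m\ge2$,*
$$D^{(\infty)}(R,(m-1)R)\le\Big(1+\frac1{2(\sqrt m-1)}\Big)D^{(\infty)}_{\rm cr}(R).$$
*The factor cannot be replaced by $1+1/(5\sqrt m)$.*

Finally, the improvement from 3 to $\kappa$ depends on Euclidean geometry.

**Theorem 6.** *If the distortion is a metric on a finite set, then $D^{(\infty)}_{\rm ncr}(R)\le3D^{(\infty)}_{\rm cr}(R)$. No smaller constant holds for all such metrics.*

## 4 RELATED WORKS

The factor 2 for equal distributions follows from Blau & Michaeli (2019); see also Yan et al. (2021) and Wagner (2022). Theis & Agustsson (2021), Zhou & Tian (2024) and Hussein et al. (2026) study how dithered or staggered quantizers recover part of it. The code in Theorem 2(a) is a staggered quantizer, and our contribution there is the converse. For different distributions, Saldi et al. (2015), Liu et al. (2022) and Xie et al. (2024) give variational formulas and evaluate examples. Schmidt et al. (2026) prove constant-factor guarantees for low-rank transport by passing a clustering through an optimal plan. Their benchmark is the best low-rank plan, which uses no common randomness.

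Several of our tools come from elsewhere. The estimate in Theorem 1 is a variant of the Markov type inequality for Hilbert space (Ball, 1992). The first step of Lemma 2 is the nonnegativity of the Sinkhorn divergence (Feydy et al., 2019), which we combine with a minimax argument to obtain (3). Self-couplings under an information constraint also appear in Zou et al. (2026), in connection with a Gaussian extremal inequality. Conditioning on several samples, as in Lemma 3, is familiar from dependent random choice (Fox & Sudakov, 2011) and correlation rounding (Raghavendra & Tan, 2012). The example in Theorem 6 uses the inner product extractor (Chor & Goldreich, 1988).

## 5 CONCLUSION AND FUTURE WORK

Distribution shift raises the largest one-shot gain from common randomness from a factor of 2 to a factor of 3. Block coding brings it below 2.222, and back to 2 under a symmetry assumption. It remains open whether $D^{(\infty)}_{\rm ncr}\le2D^{(\infty)}_{\rm cr}$ holds for every pair; we know no counterexample. It would also be useful to find the sharp one-shot constant as a function of the relative shift $W_2^2(p_X,p_Y)/D_{\rm cr}$, which equals 1 in our extremal examples.

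## REFERENCES

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 1992.

Y. Blau and T. Michaeli. Rethinking lossy compression: The rate-distortion-perception tradeoff. *ICML*, 2019.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.

J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.

Y. Hamdi and D. Gündüz. Lossy compression, realism, and coordination. arXiv:2608.12222, 2026.

A. Hussein, J. Chen, C. Tian, and S. S. Pradhan. Constructive approaches to perception-aware lossy source coding: Information-theoretic guidelines. arXiv:2604.19515, 2026.

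H. Liu, G. Zhang, J. Chen, and A. Khisti. Lossy compression with distribution shift as entropy constrained optimal transport. *ICLR*, 2022.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

N. Saldi, T. Linder, and S. Yüksel. Output constrained lossy source coding with limited common randomness. *IEEE Transactions on Information Theory*, 2015.

H. Schmidt, P. Halmos, and B. Raphael. Transport clustering: Solving low-rank optimal transport via clustering. arXiv:2603.03578, 2026.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

L. Theis and E. Agustsson. On the advantages of stochastic encoders. arXiv:2102.09270, 2021.

A. B. Wagner. The rate-distortion-perception tradeoff: The role of common randomness. arXiv:2202.04147, 2022.

L. Xie, L. Li, J. Chen, and Z. Zhang. Output-constrained lossy source coding with application to rate-distortion-perception theory. arXiv:2403.14849, 2024.

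Z. Yan, F. Wen, R. Ying, C. Ma, and P. Liu. On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework. *ICML*, 2021.

R. Zhou and C. Tian. Staggered quantizers for perfect perceptual quality: A connection between quantizers with common randomness and without. Preprint, 2024.

J. Zou, J. Chen, A. Özgür, and J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

# A THEORETICAL RESULTS

## A.1 THE ONE-SHOT UPPER BOUND

*Proof of Theorem 1.* Let $(U,X,Z,Y)$ be feasible for $D_{\rm cr}(R)$, with distortion $D$. Put
$$\hat X=\mathbb E[X|Z,U],\qquad N=X-\hat X,\qquad G=Y-\hat X.$$
Given $(Z,U)$, the variables $X$ and $Y$ are independent and $N$ has mean zero. Hence
$$D=\mathbb E\|N\|^2+\mathbb E\|G\|^2.\tag{4}$$

Let $X'$ be a conditionally independent copy of $X$ given $(Z,U)$. Draw $Y'$ from $p_{Y|X}(\cdot|X')$ using fresh randomness. Since $X$ is independent of $U$, so is $X'$. For almost every $u$, the triple $(X,Z,Y')$ conditioned on $U=u$ is therefore a plan.

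Write $h(X)=\mathbb E[Y|X]$. We have $\mathbb E\langle X,Y\rangle=\mathbb E\langle X,h(X)\rangle$ and
$$\mathbb E\langle X,Y'\rangle=\mathbb E\langle\hat X,h(X')\rangle=\mathbb E\langle\hat X,h(X)\rangle.$$
As $Y$ and $Y'$ have the same distribution, it follows that
$$\mathbb E\|X-Y'\|^2=D+2\,\mathbb E\langle N,h(X)\rangle.$$
Let $\bar N=\mathbb E[N|X]$ and $\bar G=\mathbb E[G|X]$, so that $h(X)=X-\bar N+\bar G$. Then
$$\mathbb E\langle N,h(X)\rangle=\mathbb E\|N\|^2-\mathbb E\|\bar N\|^2+\mathbb E\langle\bar N,\bar G\rangle\le\mathbb E\|N\|^2+\tfrac14\mathbb E\|\bar G\|^2\le D,$$
where the last step uses Jensen's inequality and (4). Thus $\mathbb E\|X-Y'\|^2\le3D$.

Let $R_u=H(Z|U=u)$, and let $D_u$ be the distortion of the plan indexed by $u$. We have $\mathbb ER_U\le R$ and $\mathbb ED_U\le3D$. The mean of an integrable random vector in $\mathbb R^2$ is a finite convex combination of its values. Minimizing distortion over the weights of this combination, subject to normalization and the rate constraint, is a linear program. It has an optimal solution with at most two nonzero weights. Hence $D_{\rm ts}(R)\le3D$, and taking the infimum proves (1). $\square$

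## A.2 UNIFORM DISTRIBUTION

**Lemma 1.** *Let $A$ and $B$ be independent and finitely supported on the even and odd integers, respectively. If every atom of $A$ and of $B$ has mass at most $r$, then*
$$\mathbb E(A-B)^2\ge3-4\ln(2r).$$

*Proof.* For $r\ge1$ this follows from $|A-B|\ge1$. Assume $r<1$.

First suppose that $A$ and $B$ are uniform on $i$ and $j$ points. With $v_i=(i^2-1)/3$, we claim that
$$\mathbb E(A-B)^2\ge v_i+v_j+\mathbf 1\{i=j\}.\tag{5}$$
The variance of the uniform distribution on $a_1<\dots<a_i$ is $i^{-2}\sum_{s<t}(a_t-a_s)^2$. This is at least $v_i$, because all gaps are at least 2. If some gap is at least 4, then for each $l=1,\dots,i-1$ some pair with $t-s=l$ straddles it. The variance then exceeds $v_i$ by at least
$$4i^{-2}\sum_{l=1}^{i-1}(2l+1)=4(1-i^{-2})\ge3.$$
The same reasoning applies to $B$. If all gaps equal 2 and $i=j$, the two means differ by an odd integer. These observations prove (5).

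In general, $\mathbb E(A-B)^2$ is linear in each distribution. We may therefore take each to be a vertex of the polytope of distributions on its support with atoms at most $r$. Let $k=\lfloor1/r\rfloor$ and define $\eta\in[0,1)$ by $r=(1-\eta)/k+\eta/(k+1)$. A vertex has $k$ atoms of mass $r$ and at most one further atom, of mass $\eta/(k+1)$. It is thus a mixture, with weights $1-\eta$ and $\eta$, of uniform distributions on $k$ and $k+1$ points. By (5),
$$\mathbb E(A-B)^2\ge F\triangleq2(1-\eta)v_k+2\eta v_{k+1}+(1-\eta)^2+\eta^2.$$
There are three cases.

1. If $k=1$, put $x=1-\eta$. Then $2r=1+x$ and $F=3-4(x-x^2/2)\ge3-4\ln(1+x)$.

2. If $k=2$, put $x=\eta/3\le1/3$. Then $2r=1-x$ and $F=3+4x+18x^2\ge3-4\ln(1-x)$, since $-\ln(1-x)\le x+x^2$.

3. If $k\ge3$, then $F\ge2v_k+\frac12\ge3+4\ln\frac{k+1}2\ge3-4\ln(2r)$. At $k=3$ the middle inequality is $35/6\ge3+4\ln2$. Each increment of $k$ raises its left side by more than 4 and its right side by at most 1. $\square$

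*Proof of Theorem 2(a).* Let $U$ be uniform on $\{1,3\}$. Let $Z=Y$ be the integer adjacent to $X$ that is congruent to $U$ modulo 4. Then $Y-X$ is a uniform sign independent of $X$, so $Y\sim p_Y$ and the distortion is 1. No coupling does better, by parity. For $U=3$ the encoder has $L/2$ cells of size two. For $U=1$ it has $L/2-1$ such cells and two singletons. Hence $H(Z|U)=\log L-1+1/L$.

Now consider any plan with finite $H(Z)$. All atoms of $p_X$ and $p_Y$ are at most $1/L$. Given $Z=z$, the variables $X$ and $Y$ are therefore independent with atoms at most $1/(Lp_Z(z))$. Applying Lemma 1 and averaging over $z$ gives
$$\mathbb E(X-Y)^2\ge3-4\ln2\,\big(H(Z)+1-\log L\big).$$
The bound is affine and decreasing in the rate, so it also holds under time sharing. At the stated rate it equals $3-(4\ln2)/L\ge3-3/L$. $\square$

## A.3 BINARY CASE

*Proof of Theorem 2(b).* Index the coordinates by $\mathbb F_2^k$, and let $\sigma(x)=\sum_{i:x_i=1}i$ be the syndrome of $x$. Take $U$ uniform on $\mathbb F_2^k$, and obtain $Z=Y$ by flipping coordinate $\sigma(X)+U$ of $X$. The flipped coordinate is uniform and independent of $X$, so $Y\sim p_Y$. Given $U$, the word $Y$ is one of the $2^{n-1-k}$ odd words with syndrome $U$. Thus $H(Z|U)\le R$. The distortion is 1, which is optimal by parity.

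For the converse, fix $\epsilon\in(0,1/2)$ and a plan with $H(Z)\le R+b_k$ and distortion $D$. Condition on $Z=z$. Then $X$ and $Y$ are independent with atoms at most $2^{-g}$, where $g=n-1+\log p_Z(z)$. Let
$$c_i=\mathbb P(X_i\ne Y_i),\qquad c=\sum_ic_i,\qquad S=\{i:c_i>\epsilon\},$$
so that $|S|\le c/\epsilon$.

For $i\notin S$, let $w_i$ be a most likely value of $X_i$. Put $\alpha=\mathbb P(X_i\ne w_i)\le1/2$ and $\beta=\mathbb P(Y_i\ne w_i)$. Since $c_i=\alpha+\beta-2\alpha\beta<1/2$, we have $\beta<1/2$. It follows that $\alpha,\beta\le c_i$, and so $\alpha\beta\le\epsilon c_i$.

Let $A$ and $B$ be the sets of coordinates outside $S$ on which $X$ and $Y$, respectively, differ from $w$. The integer $\|X-Y\|^2+2|A\cap B|$ is odd and is at least $|A|+|B|$. It is therefore at least $1+2\min\{|A|,|B|\}$. Since $\mathbb E|A\cap B|\le\epsilon c$,
$$(1+2\epsilon)c\ge1+2\,\mathbb E\min\{|A|,|B|\}.\tag{6}$$

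For any real $j$, at most $2^{|S|}(n+1)^j$ words differ from $w$ in at most $j$ coordinates outside $S$. Taking
$$j=\frac{g-c/\epsilon-\log(1/\epsilon)}{\log(n+1)}$$
gives $\mathbb P(|A|\le j)\le\epsilon$ and $\mathbb P(|B|\le j)\le\epsilon$. Hence $\mathbb E\min\{|A|,|B|\}\ge(1-2\epsilon)j$, an inequality that also holds trivially when $j<0$.

Substitute this into (6) and average over $z$. The mean of $g$ is $n-1-H(Z)\ge k-b_k$, so
$$\Big(1+2\epsilon+\frac2{\epsilon\log(n+1)}\Big)D\ge1+2(1-2\epsilon)\,\frac{k-b_k-\log(1/\epsilon)}{\log(n+1)}.$$
Let $k\to\infty$ and then $\epsilon\to0$. $\square$

## A.4 AUXILIARY RESULTS

In this section $p_X$ and $p_Y$ have finite supports $\mathcal X$ and $\mathcal Y$. We fix a coupling $\pi$ with mutual information $I_0$ and distortion $D$.

The *profile* of a plan is the pair $(I(X;Z),I(Y;Z))$. To mix plans, choose one at random and include its index in $Z$. All plans have the same marginals, so the index is independent of $X$ and independent of $Y$. Profiles and distortions therefore average under mixing.

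Define $T:L^2(p_Y)\to L^2(p_X)$ by $T\phi(x)=\mathbb E_\pi[\phi(Y)|X=x]$. Operators act coordinatewise on vector-valued functions. With $f(x)=x$ and $g(y)=y$,
$$D=\|f\|^2+\|g\|^2-2\langle f,Tg\rangle.$$

**Lemma 2** (Positive Semidefinite Completion). *There are symmetric couplings $P$ of $p_X$ with itself and $Q$ of $p_Y$ with itself that satisfy (3). Moreover, there are plans $\mathsf A$ and $\mathsf B$ with profiles $(I(P),I_0)$ and $(I_0,I(Q))$ whose distortions satisfy $D_{\mathsf A}+D_{\mathsf B}\le4D$.*

*Proof.* We measure information in nats in this proof. For symmetric self-couplings $P,Q$ and a positive semidefinite matrix $\Gamma$ indexed by the disjoint union of $\mathcal X$ and $\mathcal Y$, define
$$\Phi(P,Q;\Gamma)=I(P)+I(Q)-2I_0-\operatorname{tr}\left[\Gamma\begin{pmatrix}P&-\pi\\-\pi^\top&Q\end{pmatrix}\right].$$

Fix $\Gamma$ and write it as the Gram matrix of vectors $(u_x)_{x\in\mathcal X}$ and $(v_y)_{y\in\mathcal Y}$. The function
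$$a\mapsto\sum_{x,x'}p_X(x)p_X(x')e^{a(x)+a(x')+\langle u_x,u_{x'}\rangle}-2\,\mathbb Ea(X)$$
is coercive, because of its diagonal terms. At a minimizer, stationarity says that
$$P(x,x')=p_X(x)p_X(x')e^{a(x)+a(x')+\langle u_x,u_{x'}\rangle}$$
has both marginals equal to $p_X$. Its mutual information is $I(P)=2\mathbb Ea(X)+\mathbb E_P\langle u_X,u_{X'}\rangle$. Define $b$ and $Q$ in the same way from $p_Y$ and $v$. Then
$$\begin{aligned}\tfrac12\Phi(P,Q;\Gamma)&=\mathbb E_\pi[a(X)+b(Y)+\langle u_X,v_Y\rangle]-I_0\\&\le\ln\sum_{x,y}p_X(x)p_Y(y)e^{a(x)+b(y)+\langle u_x,v_y\rangle}\ \le\ 0.\end{aligned}$$
The first inequality is Jensen's. The second is Cauchy–Schwarz for the positive semidefinite kernel $e^{\langle u,v\rangle}$: the two squared norms are the total masses of $P$ and $Q$, which equal 1.

We have shown that $\sup_\Gamma\min_{P,Q}\Phi\le0$. The pairs $(P,Q)$ form a compact convex set on which $\Phi$ is continuous and convex, and $\Phi$ is affine in $\Gamma$. By the minimax theorem (Sion, 1958), a single pair satisfies $\Phi(P,Q;\Gamma)\le0$ for all $\Gamma\succeq0$. Taking $\Gamma=0$ gives the information inequality in (3). Scaling $\Gamma$ to infinity shows that the block matrix in $\Phi$ is positive semidefinite. Changing the sign of the off-diagonal blocks preserves this property, so (3) holds.

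In plan $\mathsf A$, let $(X,Z)\sim P$ and $(Z,Y)\sim\pi$. In plan $\mathsf B$, let $(X,Z)\sim\pi$ and $(Z,Y)\sim Q$. These plans have the stated profiles. Let $T_P$ and $T_Q$ be the Markov operators of $P$ and $Q$, and put $\Sigma=\|f\|^2+\|g\|^2$. Then
$$D_{\mathsf A}+D_{\mathsf B}=2\Sigma-2\langle f,(T_PT+TT_Q)g\rangle.\tag{7}$$

On $L^2(p_X)\oplus L^2(p_Y)$, consider
$$M=\frac12\begin{pmatrix}T_P&T\\T^*&T_Q\end{pmatrix}.$$
This is a self-adjoint Markov operator, and it is positive semidefinite by (3). Its spectrum therefore lies in $[0,1]$, as does that of $C=(\mathrm{Id}-M)^2$. The upper right block of $C$ is $-T+\frac14(T_PT+TT_Q)$. With $w_\pm=(f,\pm g)$, we obtain
$$4\langle f,Tg\rangle-\langle f,(T_PT+TT_Q)g\rangle=\langle w_-,Cw_-\rangle-\langle w_+,Cw_+\rangle\le\Sigma.$$
Substituting into (7) gives $D_{\mathsf A}+D_{\mathsf B}\le4\Sigma-8\langle f,Tg\rangle=4D$. $\square$

**Lemma 3** (Lists of Samples).

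*(a) For some $\Delta\ge0$, there is a plan with profile $(I_0+\frac32\Delta,\ I_0-\Delta)$ and distortion at most $\kappa D$.*

*(b) For each integer $m\ge2$, there is a plan with $I(X;Z)\le mI_0$, $I(Y;Z)\le I_0$ and distortion at most $\big(1+\frac1{2(\sqrt m-1)}\big)D$.*

*Both statements also hold with the two coordinates of the profile exchanged.*

*Proof.* Given $X$, draw $Y_1,Y_2,\dots$ independently from $\pi(\cdot|X)$. Let $\mathsf L_m$ be the plan with $Z=(Y_1,\dots,Y_m)$ whose decoder samples afresh from the conditional distribution of $Y_{m+1}$ given $Z$. Put
$$\delta_j=H(Y_{j+1}|Y_1,\dots,Y_j)-H(Y_1|X)\in[0,I_0].$$
By the chain rule, the profile of $\mathsf L_m$ is
$$\Big(I_0+\sum_{j=1}^{m-1}\delta_j,\ \ I_0-\delta_m\Big).\tag{8}$$

We next bound its distortion $D_m$. Consider the positive semidefinite form
$$\mathcal E(\phi,\phi')=\mathbb E\big\langle\phi(X)-\mathbb E[\phi(X)|Z],\ \phi'(X)-\mathbb E[\phi'(X)|Z]\big\rangle,$$
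and put $h=Tg$. The conditional mean of the output given $Z$ is $\mathbb E[h(X)|Z]$. Hence, for every $\tau>0$,
$$D_m-D=2\mathcal E(f,h)\le\frac1{2\tau}\mathcal E(\tau f+h,\tau f+h).\tag{9}$$

Let $(e_i)$ be an orthonormal eigenbasis of $TT^*$, with eigenvalues $t_i\in[0,1]$. The statistics $S_i=\sum_{j=1}^m(T^*e_i)(Y_j)$ satisfy
$$\mathbb E[e_i(X)S_l]=mt_i\mathbf 1\{i=l\},\qquad\mathbb E[S_iS_l]=mt_i(1+(m-1)t_i)\mathbf 1\{i=l\}.$$
The errors $e_i(X)-S_i/(1+(m-1)t_i)$ are therefore orthogonal, with mean squares $(1-t_i)/(1+(m-1)t_i)$. Conditional expectation is at least as accurate as these estimators. For $\phi=\sum_i\phi_ie_i$, this gives
$$\mathcal E(\phi,\phi)\le\sum_i\frac{1-t_i}{1+(m-1)t_i}\|\phi_i\|^2.\tag{10}$$

Let $f_i,h_i\in\mathbb R^n$ be the coefficients of $f,h$ in this basis. The functions $T^*e_i/\sqrt{t_i}$ with $t_i>0$ are orthonormal. Let $g_i$ be the corresponding coefficients of $g$, and set $g_i=0$ when $t_i=0$. Then $h_i=\sqrt{t_i}\,g_i$. The nonnegative numbers
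$$d_i=\|f_i-h_i\|^2+(1-t_i)\|g_i\|^2=\|f_i\|^2+\|g_i\|^2-2\langle f_i,h_i\rangle$$
do not depend on $m$, and Bessel's inequality gives $\sum_id_i\le D$. Since $\tau f_i+h_i=\tau(f_i-h_i)+(1+\tau)\sqrt{t_i}\,g_i$, Cauchy–Schwarz gives
$$(1-t_i)\|\tau f_i+h_i\|^2\le\big(\tau^2(1-t_i)+(1+\tau)^2t_i\big)d_i.$$
Together with (9) and (10), this yields
$$D_m\le D+\sum_i\psi_{m,\tau}(t_i)d_i,\qquad\psi_{m,\tau}(t)=\frac{\tau^2(1-t)+(1+\tau)^2t}{2\tau(1+(m-1)t)}.\tag{11}$$

For (b), take $\tau=1/(\sqrt m-1)$. Then $(1+\tau)^2=m\tau^2$, so $\psi_{m,\tau}$ is identically $\tau/2$. The information bounds follow from (8).

For (a), mix the plans $\mathsf L_J$, where $\mathbb P(J=m)=\frac25(\frac35)^{m-1}$ for $m\ge1$. Since $\mathbb P(J>j)=\frac32\mathbb P(J=j)$, equation (8) gives the stated profile with $\Delta=\mathbb E\delta_J$. Take $\tau=1$ in (11). For $t\in[0,1]$,
$$\frac2m-\psi_{m,1}(t)=\frac{(4-m)(1-t)}{2m(1+(m-1)t)}\ge\frac{1-t}{2(1+3t)}\Big(\frac4m-1\Big),$$
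as one checks separately for $m\le4$ and $m\ge4$. Now $\mathbb E[1/J]=\frac23\ln\frac52>\frac14$. Averaging over $J$ gives $\mathbb E\psi_{J,1}(t)\le2\mathbb E[1/J]=\kappa-1$. The distortion of the mixture is thus at most $\kappa D$.

For the last assertion, apply the construction to $\pi^\top$ and reverse the resulting plans. $\square$

## A.5 ASYMPTOTIC OPTIMAL TRANSPORT

It suffices to prove (2), Theorem 4 and the upper bound in Theorem 5 for finitely supported distributions. To see this, take a plan for $(p_X,p_Y)$ and another pair $(p_{X'},p_{Y'})$. Attach optimal quadratic couplings to form the Markov chain
$$X'\leftrightarrow X\leftrightarrow Z\leftrightarrow Y\leftrightarrow Y'.$$
Replacing $(X,Y)$ by $(X',Y')$ increases none of the constrained mutual informations. It increases the square root of the distortion by at most $W_2(p_X,p_{X'})+W_2(p_Y,p_{Y'})$. The same argument applies to couplings. All four asymptotic distortion functions are therefore continuous in the marginals under $W_2$, and finitely supported distributions are dense.

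For finite supports, let $\pi$ attain $D=D^{(\infty)}_{\rm cr}(R)$, so that $I_0\le R$.

*Proof of Theorem 3.* Mix the plans of Lemma 2 with equal weights. The distortion is at most $2D$, and
$$I(X;Z)+I(Y;Z)=I_0+\tfrac12\big(I(P)+I(Q)\big)\le2R.$$
This proves (2).

Now suppose an isometry $\iota$ exchanges $p_X$ and $p_Y$, which need not have finite support. If $(X,Z,Y)$ is a plan, then $(\iota Y,Z,\iota X)$ is a plan with the same distortion and the reversed profile. Mixing the two equally shows that $D^{(\infty)}_{\rm ncr}=D^{(\infty)}_{\rm av}$.

For sharpness, take $p_X=p_Y=\mathcal N(0,1)$ and put $\rho=\sqrt{1-2^{-2R}}$. By Wagner (2022, Proposition 1) or Xie et al. (2024, Theorem 2),
$$D^{(\infty)}(R,R_c)=2-2\rho\sqrt{1-2^{-2(R+R_c)}},\qquad D^{(\infty)}_{\rm cr}(R)=2-2\rho.\tag{12}$$
At $R_c=0$ the ratio is $1+\rho$, which tends to 2 as $R\to\infty$. $\square$

*Proof of Theorem 4.* Take $P,Q,\mathsf A,\mathsf B$ from Lemma 2. If $I(P)\le I_0$ and $I(Q)\le I_0$, the equal mixture is feasible and has distortion at most $2D$. Otherwise, since both sides of the theorem are symmetric in $p_X$ and $p_Y$, we may assume that $s=I(P)-I_0>0$. Then $I(Q)\le I_0-s$.

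In plan $\mathsf A$, data processing gives $I(X;Y)\le I(Y;Z)=I_0\le R$. The optimality of $\pi$ therefore implies $D_{\mathsf A}\ge D$. Mix $\mathsf A$ and $\mathsf B$ with weights $\frac25$ and $\frac35$. The resulting plan $\mathsf C$ has profile at most $(I_0+\frac25s,\ I_0-\frac35s)$, coordinatewise. Its distortion is
$$\tfrac35(D_{\mathsf A}+D_{\mathsf B})-\tfrac15D_{\mathsf A}\le\tfrac{11}5D\le\kappa D.$$

Lemma 3(a), with the coordinates exchanged, supplies a plan $\mathsf F$ with profile $(I_0-\Delta,\ I_0+\frac32\Delta)$ and distortion at most $\kappa D$. Mix $\mathsf C$ and $\mathsf F$ with weights proportional to $\Delta$ and $\frac25s$. The deviations from $I_0$ cancel in both coordinates. The mixture has profile at most $(I_0,I_0)$ and distortion at most $\kappa D$. $\square$

*Proof of Theorem 5.* The upper bound is Lemma 3(b) with the coordinates exchanged. For the lower bound, use (12) with $R=1/(2m)$ and $R_c=(m-1)R$. Concavity of $x\mapsto1-2^{-x}$ gives $\rho^2=1-2^{-1/m}\ge1/(2m)$. Hence
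$$\frac{D^{(\infty)}(R,R_c)}{D^{(\infty)}_{\rm cr}(R)}=1+\frac{\rho(1-2^{-1/2})}{1-\rho}\ge1+\frac{1-2^{-1/2}}{\sqrt{2m}}>1+\frac1{5\sqrt m}.\qquad\square$$

## A.6 GENERAL METRICS

*Proof of Theorem 6.* Given a coupling $\pi$, form the chain $X\leftrightarrow Z\leftrightarrow X'\leftrightarrow Y$ in which $(X,Z)$, $(X',Z)$ and $(X',Y)$ each have distribution $\pi$. Both $I(X;Z)$ and $I(Y;Z)$ are at most $I(\pi)$. The triangle inequality gives the factor 3.

For sharpness, fix a prime $q$. Let $\mathcal X$ and $\mathcal Y$ be disjoint copies of $\mathbb F_q^k\times\mathbb F_q$, each of size $L=q^{k+1}$ and each with the uniform distribution. Call $(a,b)\in\mathcal X$ and $(a',b')\in\mathcal Y$ adjacent if $\langle a,a'\rangle=b+b'$. Assign distance 1 to adjacent pairs, 3 to all other pairs across the two sets, and 2 to distinct points in the same set. This is a metric. Each point is adjacent to a fraction $1/q$ of the other set. The uniform distribution on adjacent pairs thus shows that $D^{(\infty)}_{\rm cr}(R)=1$ at $R=\log q$.

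Consider a plan with $I(X;Z),I(Y;Z)\le R$. Put $\phi_z(x)=Lp_{X|Z}(x|z)$, $\psi_z(y)=Lp_{Y|Z}(y|z)$ and $K=L^{1/4}$. Since $t\log(1/t)\le1$ on $[0,1]$, we have $\mathbb E\max\{\log\phi_Z(X),0\}\le R+1$. Markov's inequality gives $\mathbb P(\phi_Z(X)>K)\le(R+1)/\log K$. The same holds for $\psi_Z(Y)$.

Fix $z$, and obtain $\phi,\psi$ from $\phi_z,\psi_z$ by setting values above $K$ to zero. Let $F(y)=L^{-1}\sum_x\phi(x)\mathbf 1\{x\text{ is adjacent to }y\}$. Two distinct points of $\mathcal X$ are both adjacent to a uniform $y$ with probability at most $q^{-2}$. The summands therefore have nonpositive covariances. For uniform $y$, it follows that $F$ has mean at most $1/q$ and variance at most $K/L$. Also $\mathbb E\psi\le1$ and $\mathbb E\psi^2\le K$, so Cauchy–Schwarz gives $\mathbb E[\psi F]\le1/q+K/\sqrt L$.

Averaging over $z$ and restoring the truncated mass, we obtain
$$\mathbb P(X\text{ is adjacent to }Y)\le\frac1q+L^{-1/4}+\frac{8(R+1)}{\log L}.$$
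The distortion is 3 minus twice this probability. Letting $k\to\infty$ and then $q\to\infty$ completes the proof. $\square$
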